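\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\Prob}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\QED}{\hspace*{\fill}$\Box$}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality\\ of SUM-Shrinkage Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we give a short proof of the main theorem of Liu, Zhang and Mei, which bounds the average run length to false alarm and the worst-case detection delay of schemes that add up thresholded local CUSUM statistics. Both bounds are reduced to the law of the CUSUM vector at one fixed time, which is that of the running maxima of the log-likelihood ratio random walks. The martingale maximal inequality and Wald's identities then finish the proof. The assumptions are those of the original theorem, and the bounds hold at finite thresholds with explicit constants.
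\end{abstract}

\section{Introduction}

When many data streams are watched for a change that may affect only a few of them, a practical approach is to run the CUSUM recursion of Page \cite{page} on each stream and to combine the results. Mei \cite{mei2010} proposed adding the local statistics. Liu, Zhang and Mei \cite{lzm} proposed shrinking them first, by hard, soft or order thresholding, so that a sensor with little evidence can stay silent. Their main theorem, Theorem 3.2 of \cite{lzm}, gives a lower bound on the average run length to false alarm and an upper bound on the detection delay. Together these yield first-order optimality in the sense of Lorden \cite{lorden1971}. See also Zhang and Mei \cite{zm} on such communication-efficient schemes.

The proof in \cite{lzm} imports the false alarm bound from Theorem 1 of Mei \cite{mei2010}. Fellouris, Bayraktar and Lai \cite[Lemma 4]{fbl} later gave a short argument by a union bound, but it loses a factor of $2$ and so does not give the stated inequality. For the delay, the difficulty is that several random walks must be above their thresholds {\it at the same moment}. Following Mei \cite{mei2005}, the proof in \cite{lzm} waits for each walk to cross its threshold, waits again until no walk will ever fall back, and then starts a new walk to cover the remaining distance. This requires the last-exit theorem of Kiefer and Sacks \cite{ks}, as well as renewal expansions for the mean and the variance of first passage times. Related rules are treated in \cite[Lemmas 3 and 5]{fbl}, to first order only.

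The purpose of this article is to show that these steps can be avoided. At a fixed time, reversing the order of the observations turns the local CUSUM statistics into running maxima. A running maximum never falls back, so the difficulty of simultaneous crossing disappears. The same reversal bounds the probability of exceeding the global threshold at a given time before the change, and counting the alarms of the restarted scheme turns this into the false alarm bound with no loss.

The tools are classical. The reversal is due to Lindley \cite{lindley}, and the resulting Erlang tail bound is used in \cite{mei2010,fbl}. Restarting and counting alarms is the device behind Theorem 2 of Lorden \cite{lorden1971}. The reduction to a change at time one is standard, see \cite[Lemma 1]{fbl}. We also use the overshoot inequality of Lorden \cite{lorden1970}, and reproduce his proof. Our contribution is the way these are combined, in particular the use of the reversal {\it after} the change, which we have not seen in the analysis of these schemes. For completeness we include the information bound of Lorden \cite{lorden1971}, proved by a variant of the argument of Lai \cite{lai}.

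The article has three further sections. Section 2 defines the model and the schemes, Section 3 states the results, and Section 4 proves them.

\section{The SUM-Shrinkage Schemes}

We observe independent random variables $X_{k,n}$, where $k=1,\ldots,K$ labels the stream and $n\ge1$ is time. Let $\mathcal F_n$ be generated by the observations up to time $n$. Under $\Prob^{(\infty)}$ there is no change, and $X_{k,n}$ has density $f_k$. Under $\Prob^{(\nu)}$ it has density $f_k$ for $n<\nu+\delta_k$ and density $g_k$ for $n\ge\nu+\delta_k$. Here the lags $\delta_k$ take values in $\{0,1,\ldots,\infty\}$, and $\min_k\delta_k=0$.

Put $\ell_{k,n}=\log\{g_k(X_{k,n})/f_k(X_{k,n})\}$. As in \cite{lzm}, assume that under $g_k$ this variable has a positive mean $I_k$ and a finite second moment $V_k$. Write
\[
I=\sum_{k=1}^K I_k,\qquad c=\max_{1\le k\le K}\frac{V_k}{I_k^2},
\]
and, for given lags $\delta=(\delta_1,\ldots,\delta_K)$,
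\[
A=\{k:\delta_k<\infty\},\qquad m=|A|,\qquad J=\sum_{k\in A}I_k,\qquad \delta_{\max}=\max_{k\in A}\delta_k .
\]
A stopping time $T\ge1$ is judged by its average run length to false alarm $\E^{(\infty)}(T)$ and by its worst-case delay
\[
\overline{\E}_\delta(T)=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \E^{(\nu)}\big((T-\nu+1)^+\,\big|\,\mathcal F_{\nu-1}\big).
\]

The local CUSUM statistics are given by $W_{k,0}=0$ and $W_{k,n}=(W_{k,n-1}+\ell_{k,n})^+$, that is,
\begin{equation}\label{cusum}
W_{k,n}=\max_{0\le j\le n}\ \sum_{i=j+1}^{n}\ell_{k,i}.
\end{equation}
With $W_n=(W_{1,n},\ldots,W_{K,n})$ and a threshold $a>0$, each scheme has the form
\[
N=\inf\{n\ge1:G(W_n)\ge a\}.
\]
Given $b\ge0$, the local censoring levels are $b_k=bI_k/I$. For $w\in[0,\infty)^K$ put $u_k=w_k{\bf 1}\{w_k\ge b_k\}$. The four schemes of \cite{lzm}, with $1\le r\le K$, are as follows.
\begin{itemize}
\item $N_{hard}(a,b)$ uses $G(w)=\sum_k u_k$.
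\item $N_{soft}(a,b)$ uses $G(w)=\sum_k(w_k-b_k)^+$.
\item $N_{comb,r}(a,b)$ uses the sum of the $r$ largest of $u_1,\ldots,u_K$.
\item $N_{order,r}(a)$ is $N_{comb,r}(a,0)$.
\end{itemize}
Two properties are immediate from these definitions. In all four cases,
\begin{equation}\label{P1}
G\mbox{ is nondecreasing in each coordinate, and }\ 0\le G(w)\le\sum_{k=1}^K w_k .
\end{equation}
For $N_{hard}$, and for $N_{comb,r}$ when $m\le r$,
\begin{equation}\label{P2}
G(w)\ge\sum_{k\in A}w_k\qquad\mbox{if $w_k\ge b_k$ for all $k\in A$.}
\end{equation}

\section{Performance Bounds and Asymptotic Optimality}

We begin with the benchmark, which is Theorem 3.1 of \cite{lzm}.

\begin{theorem}\label{thm1}
As $\gamma\to\infty$, uniformly over the lags $\delta$ and over all stopping times $T$ with $\E^{(\infty)}(T)\ge\gamma$,
\[
\overline{\E}_\delta(T)\ge(1+o(1))\frac{\log\gamma}{J}.
\]
\end{theorem}

The main theorem is stated in terms of the probability that a sum of $K$ independent standard exponential variables is at least $a$,
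\[
p(a)=e^{-a}\Big(1+a+\frac{a^2}{2!}+\cdots+\frac{a^{K-1}}{(K-1)!}\Big).
\]

\begin{theorem}\label{thm2}
Let $a>0$, and let the lags $\delta$ be arbitrary.
\begin{description}
\item[(i)] The scheme $N=N_{hard}(a,b)$ satisfies
\begin{equation}\label{arl}
\E^{(\infty)}(N)\ge\frac1{p(a)}
\end{equation}
for every $b\ge0$. If $0\le b\le a$, it also satisfies
\begin{equation}\label{delay}
\overline{\E}_\delta(N)\le\frac aJ+m\sqrt{\frac{cb}{I}}+(2m+1)c+\delta_{\max}.
\end{equation}
\item[(ii)] For every $b\ge0$, the scheme $N=N_{soft}(a,b)$ satisfies (\ref{arl}) and
\[
\overline{\E}_\delta(N)\le\frac{a+b}J+(2m+1)c+\delta_{\max}.
\]
\item[(iii)] For every $b\ge0$, the scheme $N=N_{comb,r}(a,b)$ satisfies (\ref{arl}). It satisfies (\ref{delay}) if $m\le r$ and $b\le a$. The case $b=0$ covers $N_{order,r}(a)$.
\end{description}
\end{theorem}

Theorem 3.2 of \cite{lzm} asserts (\ref{arl}) and the delay bound $a/J+O(\sqrt b)+O(1)+O(\delta_{\max})$, with $a+b$ in place of $a$ for soft thresholding. Its delay bounds are for $a\to\infty$ and $0\le b\le b'$, where $b'$ and $a-b'$ tend to infinity. These conditions imply $b\le a$ for large $a$, so Theorem \ref{thm2} contains every part of that result.

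\begin{corollary}
Fix $K$, and for $\gamma>1$ define $a=a_\gamma$ by $p(a_\gamma)=1/\gamma$. Then all four schemes satisfy $\E^{(\infty)}(N)\ge\gamma$. As $\gamma\to\infty$, uniformly in $0\le b\le a_\gamma$, the scheme $N_{hard}$ satisfies
\[
\overline{\E}_\delta(N)\le\frac{\log\gamma+(K-1)\log\log\gamma}{J}+O(\sqrt b)+O(1)+\delta_{\max},
\]
and so do $N_{comb,r}$ and $N_{order,r}$ when $m\le r$. If $\delta_{\max}=o(\log\gamma)$, these schemes attain the bound of Theorem \ref{thm1}. The same is true of $N_{soft}$ if, in addition, $b=o(\log\gamma)$.
\end{corollary}

{\bf Proof:} Since $p(a)\sim e^{-a}a^{K-1}/(K-1)!$, we have $a_\gamma=\log\gamma+(K-1)\log\log\gamma+O(1)$. Substitute this into Theorem \ref{thm2}. \QED

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

We use two textbook facts, see Durrett \cite{durrett}. The first is the maximal inequality: a nonnegative martingale started at $1$ reaches the level $e^x$ with probability at most $e^{-x}$. The second is the pair of Wald's identities. If $Y_n$ is a random walk started at $0$ whose increments have mean $\mu$, and $\tau$ is a stopping time with $\E\tau<\infty$, then $\E Y_\tau=\mu\,\E\tau$. If the increments also have finite variance $\sigma^2$, then $\E(Y_\tau-\mu\tau)^2=\sigma^2\,\E\tau$.

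\medskip
{\bf Proof of Theorem \ref{thm1}.} We may assume that $d=\overline{\E}_\delta(T)$ is finite. Put $L=\lceil(\log\gamma)^2\rceil$ and $\lambda=\log(\gamma/L)$, which is positive for large $\gamma$. We have
\[
\sum_{\nu\ge1}\Prob^{(\infty)}(\nu\le T<\nu+L)\le L\qquad\mbox{and}\qquad\sum_{\nu\ge1}\Prob^{(\infty)}(T\ge\nu)\ge\gamma .
\]
Hence there is a $\nu$ with $\Prob^{(\infty)}(T\ge\nu)>0$ and $\Prob^{(\infty)}(T<\nu+L\mid T\ge\nu)\le L/\gamma=e^{-\lambda}$.

Let $P$ and $Q$ be $\Prob^{(\infty)}$ and $\Prob^{(\nu)}$ conditioned on $\{T\ge\nu\}$, and let $B=\{T<\nu+L\}$. Then $\E_Q(T-\nu+1)\le d$, so $Q(B)\ge1-d/L$. The log-likelihood ratio of $Q$ to $P$ at time $T$ is
\[
\Lambda=\sum_{n\ge\nu}{\bf 1}\{T\ge n\}\sum_{k:\,\nu+\delta_k\le n}\ell_{k,n}.
\]
Under $Q$, the inner sum is independent of $\{T\ge n\}$, has mean at most $J$, and is bounded in $L^1$ uniformly in $n$. Thus $\Lambda$ is integrable and $\E_Q\Lambda\le Jd$. By Jensen's inequality and a change of measure,
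\[
\exp\{\lambda(1-d/L)-Jd\}\le\E_Q\exp(\lambda{\bf 1}_B-\Lambda)\le e^\lambda P(B)+P(B^c)\le2 .
\]
Therefore $d\ge(\lambda-\log2)/(J+\lambda/L)=(1+o(1))(\log\gamma)/J$. \QED

\bigskip
{\bf Proof of Theorem \ref{thm2}.} We use two consequences of (\ref{cusum}). First, restarting the statistics from zero at time $s$ restricts the maximum to $j\ge s$, so it can only lower them. Second, put
\[
S_{k,n}=\sum_{i=1}^n\ell_{k,i},\qquad M_{k,n}=\max_{0\le j\le n}S_{k,j},\qquad M_n=(M_{1,n},\ldots,M_{K,n}).
\]
Reversing the order of the first $n$ observation vectors turns $W_n$ into $M_n$. Hence, whenever these vectors are iid,
\begin{equation}\label{reverse}
W_n\mbox{ and }M_n\mbox{ have the same distribution, for each fixed $n$.}
\end{equation}

\medskip
{\it False alarms.} Under $\Prob^{(\infty)}$ the process $\exp(S_{k,n})$ is a martingale, so $\Prob^{(\infty)}(M_{k,n}\ge x)\le e^{-x}$. The streams are independent, so (\ref{P1}) and (\ref{reverse}) give
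\[
\Prob^{(\infty)}\big(G(W_n)\ge a\big)\le\Prob^{(\infty)}\Big(\sum_{k=1}^KM_{k,n}\ge a\Big)\le p(a).
\]
We may assume $\E^{(\infty)}(N)<\infty$. Restart the scheme after every alarm. The run lengths $N_1,N_2,\ldots$ are iid copies of $N$. Let $C_n$ be the number of alarms up to time $n$. Restarting lowers the statistics and $G$ is monotone, so an alarm at time $j$ implies $G(W_j)\ge a$ for the original statistics. Thus $\E^{(\infty)}(C_n)\le np(a)$. Since $C_n+1$ is the first $i$ with $N_1+\cdots+N_i>n$, Wald's identity gives
\[
n\le\E^{(\infty)}(C_n+1)\,\E^{(\infty)}(N)\le\big(np(a)+1\big)\,\E^{(\infty)}(N).
\]
Dividing by $n$ and letting $n\to\infty$ proves (\ref{arl}) for all four schemes.

\medskip
{\it Detection delay.} Suppose that $G$ satisfies (\ref{P2}) and that $b\le a$. Write $\Prob$ and $\E$ for the law under which the streams in $A$ follow $g_k$ from time $1$ and the others follow $f_k$. Under $\Prob^{(\nu)}$, the observations after time $s=\nu-1+\delta_{\max}$ have the law $\Prob$ and are independent of $\mathcal F_s$. Restarting at time $s$ can only postpone the alarm, so
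\begin{equation}\label{reduce}
\overline{\E}_\delta(N)\le\delta_{\max}+\E(N).
\end{equation}

Put $\alpha=a/J$ and $\beta=b/I$, so that $\beta\le\alpha$. Define the first passage times
\[
\tau_0=\inf\Big\{n\ge0:\frac1J\sum_{k\in A}S_{k,n}\ge\alpha\Big\},\qquad
\tau_k=\inf\Big\{n\ge0:\frac{S_{k,n}}{I_k}\ge\beta\Big\}\quad(k\in A),
\]
and let $\tau^*$ be the largest of them. If $n\ge\tau^*$, then $M_{k,n}\ge b_k$ for all $k\in A$, and $\sum_{k\in A}M_{k,n}\ge\sum_{k\in A}S_{k,\tau_0}\ge a$. Hence $G(M_n)\ge a$ by (\ref{P2}). Now (\ref{reverse}) gives the key inequality: for every $n\ge0$,
\begin{equation}\label{key}
\Prob(N>n)\le\Prob\big(G(W_n)<a\big)=\Prob\big(G(M_n)<a\big)\le\Prob(\tau^*>n).
\end{equation}
Summing over $n$ yields $\E(N)\le\E(\tau^*)$.

The walk that defines $\tau_0$ is a weighted average of the walks that define the $\tau_k$. When it reaches $\alpha\ge\beta$, one of them is at least $\beta$, so $\min_{k\in A}\tau_k\le\tau_0$. Consequently
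\begin{equation}\label{spread}
\tau^*\le\tau_0+\max_{k\in A}\tau_k-\min_{k\in A}\tau_k\le\tau_0+\sum_{k\in A}|\tau_k-\beta| .
\end{equation}
All these walks have increments with mean $1$ and second moment at most $c$; for the average this follows by convexity. For any such walk $Y_n=\xi_1+\cdots+\xi_n$ and any $x\ge0$, the time $\tau(x)=\inf\{n\ge0:Y_n\ge x\}$ satisfies
\begin{equation}\label{passage}
\E\tau(x)\le x+c\qquad\mbox{and}\qquad\E|\tau(x)-x|\le2c+\sqrt{cx},
\end{equation}
as we verify below. Hence $\E(\tau^*)\le\alpha+c+m(2c+\sqrt{c\beta})$. With (\ref{reduce}), this proves (\ref{delay}) in parts (i) and (iii).

For part (ii), note that $\sum_k(w_k-b_k)^+\ge\sum_kw_k-b$. Thus $N_{soft}(a,b)\le N_{hard}(a+b,0)$, and part (i) applies.

\medskip
{\it Verification of (\ref{passage}).} The first inequality is due to Lorden \cite{lorden1970}, and we recall his argument. The case $x=0$ is trivial, so let $x>0$ and $\tau=\tau(x)$. Choose $h>0$ with $\E\min(\xi_1,h)>0$. Wald's identity for the truncated increments gives $\E\min(\xi_1,h)\,\E\min(\tau,n)\le x+h$ for all $n$, so $\E\tau<\infty$.

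Let $R(t)=Y_{\tau(t)}-t$ be the overshoot, and let $\psi(t)=\E R(t)=\E\tau(t)-t$. To reach $x$ it suffices to reach $t$ and then rise by $x-t$. Hence $\psi(x)\le\psi(t)+\psi(x-t)$ for $0\le t\le x$, and so $x\psi(x)\le2\int_0^x\psi(t)\,dt$.

A level $t$ first reached at step $i$ lies in $(Y_{i-1},Y_i]$ and has $R(t)=Y_i-t$. Such levels therefore contribute at most $\xi_i^2/2$ to the integral of $R$, and
\[
2\int_0^xR(t)\,dt+R(x)^2=2\int_0^{Y_\tau}R(t)\,dt\le\sum_{i=1}^{\tau}\xi_i^2 .
\]
Taking expectations and using Jensen's inequality and Wald's identity, we get
\[
x\psi(x)+\psi(x)^2\le c\,\E\tau=c\big(x+\psi(x)\big).
\]
So $\psi(x)\le c$, which is the first inequality in (\ref{passage}).

For the second, write $\tau-x=R(x)-(Y_\tau-\tau)$. Wald's second identity gives $\E(Y_\tau-\tau)^2\le c(x+c)$. Therefore $\E|\tau-x|\le c+\sqrt{c(x+c)}\le2c+\sqrt{cx}$. This completes the proof. \QED

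\end{document}
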